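# Differential Privacy from a Single Deal of Cards: Hand Size versus Error

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eriguchi, Shinagawa and Murakami (FUN 2024) showed that one shuffled deck suffices to compute the sum of $n$ private bits under differential privacy, even against $n-1$ colluding parties. Each party looks at one card and publishes one message. The mean squared error (MSE) of their protocol is of order $n$, as it would be with independent coins. In this paper, we study how much accuracy a deal can provide. We consider all protocols that shuffle a deck once, deal $h$ cards to each party, and then use one round of simultaneous public announcements. The deck may have any size and any faces.

For fixed $\epsilon$ and $h$ and polynomially small $\delta\le 1/n$, we prove that the optimal MSE under $(\epsilon,\delta)$-differential privacy is $n^{1/(h+1)}$, up to a logarithmic factor. For one card per party, we determine it up to a constant factor for every $\delta\le1/n$: it is $\Theta(\sqrt{n\min\{n,\ln\delta^{-1}\}})$. We also show that, for fixed $\epsilon$, polylogarithmic hands achieve pure differential privacy with MSE arbitrarily close to that of a trusted curator's geometric mechanism, while bounded MSE requires hands of size $\Omega(\ln n/\ln\ln n)$.

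**Keywords and phrases** Card-based cryptography, Differential privacy, Correlated randomness, Lower bounds

## 1 Introduction

Card-based cryptography carries out cryptographic tasks with physical cards, so that participants can see why their secrets are safe. Eriguchi, Shinagawa and Murakami [8] brought differential privacy [7] into this setting. They gave three protocols for the binary sum $f(\boldsymbol x)=\sum_{i=1}^n x_i$, each secure against $n-1$ semi-honest parties.

Their first protocol shuffles the parties' face-down inputs together with noise cards, and its MSE does not depend on $n$. The other two use input perturbation. There, all shuffling takes place before the inputs are used, and everything that a party submits is opened. The parties could take their cards home and answer later in public. However, the MSE of both protocols is linear in $n$.

With independent coins, linear MSE is unavoidable [4, 6]. It can be avoided if a dealer distributes specially designed correlated randomness, such as masks that cancel in the sum [17]. Pathegama et al. [16] recently showed that suitably correlated noise approaches the accuracy of a trusted curator under pure differential privacy, and they left the generation of that noise for future work. Joint Randomized Response [13] also uses correlated perturbations to reduce the error.

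The third protocol of [8] lies between these two settings, since all parties draw from one shuffled deck. Their cards are correlated, but only weakly, and the designer controls the correlation only through the composition of the deck. A random deal is a classical resource for key exchange [9]. To our knowledge, it was not known whether a single deal can give sublinear MSE against $n-1$ corruptions, nor how the error depends on the number of cards dealt.

### 1.1 Our Results

We define *$h$-card deal protocols*. A deck is shuffled once, each party privately sees $h$ cards, and the remaining cards stay face down. Every party then makes one announcement, simultaneously with the others. The third protocol of [8] is a one-card deal protocol.

In this summary, $\epsilon>0$ is fixed, $0\le\delta\le1/n$, and $L=\min\{n,\ln\delta^{-1}\}$. Our main result is that, for every fixed $h$, the optimal MSE of $(\epsilon,\delta)$-differentially private $h$-card deal protocols lies between

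$$\Omega\big(n^{1/(h+1)}\big)\quad\text{and}\quad O\big(n^{1/(h+1)}L^{h/(h+1)}\big).$$

For polynomially small $\delta$, the optimum is therefore $n^{1/2}$ with one card, $n^{1/3}$ with two cards, and so on, up to a logarithmic factor. The lower bound allows any deck, private coins, messages of any length, and any output function.

For $h=1$ we close the gap and obtain $\Theta(\sqrt{nL})$. We also show that a fixed number of faces and a fixed hand size force MSE $\Omega(n)$. Thus the linear error of the third protocol of [8] is optimal among one-card protocols that either use binary cards or have $\delta=0$. It can be reduced once both restrictions are dropped.

Finally, let $v(\epsilon)=2\mathrm e^{-\epsilon}/(1-\mathrm e^{-\epsilon})^2$. This is the MSE of the geometric mechanism, which is optimal for a trusted curator up to post-processing [10]. For every fixed $\epsilon'\in(0,\epsilon)$, we obtain pure $\epsilon$-differential privacy and MSE at most $v(\epsilon')+o(1)$ with polylogarithmic hands.

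**Table 1** Bounds for deal protocols, for fixed $\epsilon$ and large $n$.

| Result | Hand size | Restriction | MSE |
|---|---|---|---|
| [8, Theorem 6] | $1$ | $\delta=0$ | $O(n)$ |
| Theorem 7 | fixed $h$ | $\mathrm e^{-n}\le\delta\le 1/n$ | $O(n^{1/(h+1)}L^{h/(h+1)})$ |
| Theorem 9 | $(\ln n)^{O(1)}$ | $\delta=0$, fixed $\epsilon'<\epsilon$ | $\le v(\epsilon')+o(1)$ |
| Proposition 11 | fixed $h$ | $O(1)$ faces, $\delta\le1/n$ | $\Omega(n)$ |
| Theorem 14 | any $h$ | $\delta\le1/n$ | $\Omega(n^{1/(h+1)}/h)$ |
| Theorem 15 | $1$ | $\delta\le1/n$ | $\Theta(\sqrt{nL})$ |

Our two protocols use no randomness other than the shuffle. Our lower bounds do not cover protocols that shuffle the inputs or use several rounds of announcements. For $h\ge2$, we leave open the exact dependence on $\delta$, including the case $\delta=0$.

### 1.2 Overview of Our Techniques

Let $U$ be the set of the $k$ undealt cards, and let $H_i$ be the hand of party $i$. The other parties together know the *pool* $S_i=U\cup H_i$, but not how it is divided.

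#### 1.2.1 Our Protocols

We write integers on the cards, and each party announces its input plus the total of its hand. The total of the deck is public, so the only noise left in the sum comes from $U$. A party with an extreme total must clamp its announcement, because its pool may contain no other hand that explains it. This affects a fraction $O((L/k)^h)$ of the parties. The MSE is then $O(k+n(L/k)^h)$, and we optimize $k$.

For large hands, we choose the values so that the total of $U$ is close to geometric noise. Pure differential privacy must hold for every pool, however unlikely. A party can recognize a bad pool from its hand and respond by announcing a random value.

#### 1.2.2 Our Lower Bounds

An adversary can keep the honest announcement and recompute the output with fresh data for the corrupted parties. This is the residual-function attack from non-interactive secure computation [11, 3]. We show that, for some party, the average result is $x_i+W(U)$ up to mean squared error $O(\mathsf{MSE}/n)$, where $W$ depends only on the undealt cards. In this sense every accurate protocol adds noise determined by $U$.

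Given the pool, $W(U)$ is maximal with probability at least $\binom{h+k}{h}^{-1}$, and maximal noise cannot hide the input $1$. For fixed $h$, this gives $\mathsf{MSE}=\Omega(n/k^h)$ when $k$ is small.

For large $k$, privacy implies that an announcement often has two explanations, with different inputs. They differ by exchanging at most $h$ cards with $U$, and this exchange changes $W$ by about one. We show that it still does so after the rest of the pool is resampled, which forces $W$ to have large variance. The resampling step uses spread measures, as in the sunflower theorem of Alweiss et al. [1], and a second moment calculation of the kind used by Mossel et al. [15].

## 2 Preliminaries

**Notations.** Let $[n]=\{1,\ldots,n\}$, $y_+=\max\{y,0\}$, and $(a)_j=a(a-1)\cdots(a-j+1)$. A quantity is *negligible* if it is $n^{-\omega(1)}$. We always assume $n\ge2$.

### 2.1 Cards and Shuffles

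Cards have identical backs, and their faces come from a finite alphabet. A *complete shuffle* applies a hidden, uniformly random permutation. If only binary cards are available, each card can be represented by a pile, and the complete shuffle becomes one pile-scramble shuffle.

In our protocols, every card carries an integer value, and $\mathrm{val}(H)$ is the total value of a set $H$. Let $\mu$ be a finitely supported distribution on $\mathbb Z$ with least positive mass $\mu_{\min}$. A set of $s$ cards is *$\tau$-balanced* if each value $j$ occurs between $(1-\tau)s\mu(j)$ and $(1+\tau)s\mu(j)$ times.

▶ **Lemma 1.** *Let $0<\tau\le1/4$.*

1. *Draw $r\le\tau s\mu_{\min}$ cards without replacement from a $\tau$-balanced set of $s$ cards. The probability of each sequence of values is within a factor $\mathrm e^{\pm4\tau r}$ of its probability under $\mu^r$.*
2. *A uniformly random $s$-subset of a $\tau$-balanced deck is $3\tau$-balanced, except with probability at most $\sum_{j:\mu(j)>0}2\exp(-\tau^2s\mu(j)/4)$.*

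**Proof.** At each draw, the conditional probability of value $j$ lies between $(1-2\tau)\mu(j)$ and $\frac{1+\tau}{1-\tau}\mu(j)$. This proves the first claim.

For the second claim, let $X$ count the sampled cards of value $j$. The Chernoff bound $\Pr[|X-\mathbb EX|>\tau\mathbb EX]\le2\exp(-\tau^2\mathbb EX/3)$ also holds without replacement [12]. Since $\mathbb EX\ge 3s\mu(j)/4$, a union bound finishes the proof. ◀

The next lemma says that the hands are almost uncorrelated. It is a variance analogue of an inequality for permutations due to Carlen, Lieb and Loss [5].

▶ **Lemma 2.** *Let $H_1,\ldots,H_n$ be uniformly random disjoint $h$-subsets of a set of size $M\ge nh$. Let $\xi_i$ be generated from $H_i$, using independent coins for each $i$. For all bounded functions $g_i$ and every bounded random variable $Z$,*

$$\mathrm{Var}\Big[\sum_ig_i(\xi_i)\Big]\le2\sum_i\mathrm{Var}[g_i(\xi_i)]\quad\text{and}\quad\sum_i\mathrm{Var}\big[\mathbb E[Z\mid\xi_i]\big]\le2\,\mathrm{Var}[Z].$$

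**Proof.** For $i\ne j$, the pair $(H_i,H_j)$ is a random edge of the Kneser graph. The eigenvalues of this graph are $(-1)^t\binom{M-h-t}{h-t}$ for $0\le t\le h$, and $t=0$ corresponds to the constant functions [14]. After division by the degree, those with $t\ge1$ have absolute value $(h)_t/(M-h)_t\le1/(n-1)$.

Conditioning on $H_i$ does not increase the $L^2$ norm. Hence centered functions satisfy $|\mathbb E[g_ig_j]|\le\|g_i\|_2\|g_j\|_2/(n-1)$, and summing over $i\neq j$ gives the first inequality.

For the second, take $g_i=\mathbb E[Z\mid\xi_i]-\mathbb EZ$. Then

$$\sum_i\|g_i\|_2^2=\mathrm{Cov}\Big[Z,\sum_ig_i\Big]\le\Big(2\,\mathrm{Var}[Z]\sum_i\|g_i\|_2^2\Big)^{1/2}.\qquad ◀$$

### 2.2 Differential Privacy

For discrete distributions $P$ and $Q$, let $d_\epsilon(P,Q)=\sum_m(P(m)-\mathrm e^\epsilon Q(m))_+$. We have $d_\epsilon(P,Q)\le\delta$ if and only if $P(E)\le\mathrm e^\epsilon Q(E)+\delta$ for every event $E$. We use the elementary inequalities

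$$d_{\alpha+\beta}(P,R)\le d_\alpha(P,Q)+\mathrm e^\alpha d_\beta(Q,R),\tag{1}$$

$$\min\{P(m),Q(m)\}\ge\mathrm e^{-\epsilon}\big(P(m)-(P(m)-\mathrm e^\epsilon Q(m))_+\big).\tag{2}$$

## 3 Differentially Private Deal Protocols

▶ **Definition 3.** *An $h$-card deal protocol uses a publicly known deck of $N=nh+k$ cards, where $k\ge0$, and has three phases.*

- ***Setup:*** *Apply one complete shuffle. Each party privately sees its own block of $h$ cards. Nobody sees the last $k$ cards.*
- ***Input:*** *Party $i$ announces a message $m_i$ from a finite set. The message depends only on $i$, the input $x_i\in\{0,1\}$, the sequence of cards that the party saw, and private coins.*
- ***Output:*** *The output $\Pi(\boldsymbol x)$ is a real function of $(m_1,\ldots,m_n)$.*

The view of a set $T$ of parties consists of their inputs, cards and coins, together with all announcements. We adopt the notions of privacy and error from [8].

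▶ **Definition 4.** *A protocol $\Pi$ is $(\epsilon,\delta)$-differentially private if, for every $T\subsetneq[n]$ and all inputs $\boldsymbol x,\boldsymbol x'$ that differ in a single coordinate outside $T$,*

$$d_\epsilon\big(\mathsf{View}_{\Pi,T}(\boldsymbol x),\mathsf{View}_{\Pi,T}(\boldsymbol x')\big)\le\delta.$$

*Its error is $\mathsf{MSE}_f(\Pi)=\max_{\boldsymbol x}\mathbb E[(\Pi(\boldsymbol x)-f(\boldsymbol x))^2]$.*

For the analysis we identify the cards with $[N]$, even when some faces coincide. We write $H_i$ for the set dealt to party $i$, $U$ for the undealt set, and $S_i=U\cup H_i$ for the pool. Given these sets, the orders within the hands are independent and uniform, so we may regard them as private coins. Let $\Lambda_{i,x}^S$ be the distribution of $m_i$ given $x_i=x$ and $S_i=S$.

▶ **Lemma 5.** *A deal protocol is $(\epsilon,\delta)$-differentially private if and only if $\mathbb E_S[d_\epsilon(\Lambda_{i,x}^S,\Lambda_{i,1-x}^S)]\le\delta$ for all $i$ and $x$, where $S$ is a uniformly random $(h+k)$-subset of $[N]$.*

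**Proof.** Let $T=[n]\setminus\{i\}$. The part of the view other than $m_i$ has a distribution independent of $x_i$, and it determines the faces in $S_i$. Given this part, $m_i$ has distribution $\Lambda_{i,x_i}^{S_i}$, which depends only on those faces. The expectation in the statement therefore equals $d_\epsilon$ of the two views. The view of any smaller set that excludes $i$ is a function of this view. ◀

## 4 Our Protocol Based on Clamped Sums

In this section, $h\ge1$ and $\epsilon\in(0,1]$ are fixed, and constants may depend on both. For larger $\epsilon$, one can use the protocol for $\epsilon=1$.

Set $\theta=\epsilon/8$ and $D=\lceil h/\theta\rceil$. For an integer $B\ge2D$, let $\mu(j)$ be proportional to $\mathrm e^{-\theta|j|}$ on $\{-B,\ldots,B\}$. Put $A=hB-2D$, and let $\mathrm{clamp}(y)$ be the point of $[-A,A+1]$ nearest to $y$. We first analyze independent draws from $\mu$.

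▶ **Proposition 6.** *Let $z$ be a sum of $h$ independent samples from $\mu$. The probability mass functions of $\mathrm{clamp}(z)$ and $\mathrm{clamp}(z+1)$ are pointwise within a factor $\mathrm e^{3\theta}$ of each other.*

**Proof.** Let $\nu$ be the distribution of $z$. A vector $\boldsymbol u\in\{-B,\ldots,B\}^h$ with sum $y$ satisfies $\sum_i(B-u_i)=hB-y$. Increasing a coordinate $u_i<B$ by one changes the probability of the vector by a factor of at most $\mathrm e^\theta$. Counting these moves with weight $B-u_i$ gives

$$(hB-y)\nu(y)\le\mathrm e^\theta\sum_{\boldsymbol u':\,\sum_i u'_i=y+1}\mu^h(\boldsymbol u')\sum_i(B-u'_i+1)=\mathrm e^\theta(hB-y-1+h)\nu(y+1).$$

Thus $\nu(y)\le\mathrm e^{2\theta}\nu(y+1)$ whenever $y\le hB-D$. Since $\nu$ is symmetric, its masses at adjacent points of $[-A-D,A+D]$ are within a factor $\mathrm e^{2\theta}$. This covers all outputs other than $-A$ and $A+1$.

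The output $A+1$ has probabilities $\Pr[z\ge A+1]$ and $\Pr[z\ge A]$. Their difference is $\nu(A)$, and since $\theta\le1/8$,

$$\Pr[z\ge A+1]\ge\nu(A)\sum_{j=1}^D\mathrm e^{-2\theta j}\ge\nu(A)\frac{1-\mathrm e^{-2}}{\mathrm e^{2\theta}-1}\ge\frac{\nu(A)}{3\theta}.$$

The ratio is therefore at most $1+3\theta$. The output $-A$ is symmetric. ◀

Figure 1 describes the protocol.

> **Setup:** For each $|j|\le B$, take $\lceil(nh+k_0)\mu(j)\rceil$ cards of value $j$. Apply a complete shuffle and deal $h$ cards to each party.
>
> **Input:** Party $i$ announces $m_i=\mathrm{clamp}(x_i+\mathrm{val}(H_i))$.
>
> **Output:** Output $(\sum_im_i-np/2)/(1-p)$, where $p=\Pr[|\mathrm{val}(H_1)|>A]$.

**Figure 1** The protocol $\Pi^{\mathrm{CS}}_{B,k_0}$.

▶ **Theorem 7.** *Fix $h\ge1$ and $\epsilon\in(0,1]$. Let $n\ge3$, $\mathrm e^{-n}\le\delta\le1/n$, and $L=\ln\delta^{-1}$. For suitable $B=O(\ln n)$ and $k_0$, the protocol $\Pi^{\mathrm{CS}}_{B,k_0}$ is $(\epsilon,\delta)$-differentially private. Its MSE and its number of undealt cards are both $O(n^{1/(h+1)}L^{h/(h+1)})$.*

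**Proof.** Let $\tau=\theta/(12h)$ and $k_0=\lceil CL/\mu(B)\rceil$ for a sufficiently large constant $C$. Since $k_0\mu(B)\ge C$ and $2B+1\le1/\mu(B)$, the rounding leaves the deck $\tau$-balanced. It also gives $k_0\le k\le2k_0=O(L\mathrm e^{\theta B})$.

We first prove privacy. By Lemma 1, the pool of a party is $3\tau$-balanced except with probability at most

$$\sum_{|j|\le B}2\exp\big(-\tau^2CL\mathrm e^{\theta(B-|j|)}/4\big)\le4\sum_{t\ge0}\exp\big(-\tau^2CL(1+\theta t)/4\big)\le\delta.$$

For such a pool, Lemma 1 applies with $r=h$, because $k\mu(B)\ge C$. It shows that the values in the hand have a distribution within a factor $\mathrm e^{\pm\theta}$ of $\mu^h$. By Proposition 6, the two distributions of the announcement are within a factor $\mathrm e^{5\theta}\le\mathrm e^\epsilon$. Privacy follows from Lemma 5.

We next bound the error. The variable $z_i=\mathrm{val}(H_i)$ is symmetric, and $\mathrm{clamp}(1-y)=1-\mathrm{clamp}(y)$. So the expectations of $\mathrm{clamp}(z_i+1)$ and $\mathrm{clamp}(z_i)$ add up to one. Their difference is $1-p$. Hence $\mathbb E[m_i]=p/2+(1-p)x_i$, and the output is unbiased.

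If $|z_i|>A$, every card in $H_i$ has absolute value greater than $B-2D$. Such cards form a fraction $O(\mathrm e^{-\theta B})$ of the deck, so $p=O(\mathrm e^{-\theta hB})$. In particular, $p\le1/2$ once $B$ is at least a constant $B_0\ge 2D$.

Let $r_i=x_i+z_i-m_i$. Then $|r_i|\le2D$, and $r_i=0$ unless $|z_i|>A$. The deck has total value zero, so

$$\sum_im_i=f(\boldsymbol x)-\mathrm{val}(U)-\sum_ir_i.$$

The value of one random card has variance $O(1)$, and different draws are negatively correlated. Thus $\mathrm{Var}[\mathrm{val}(U)]=O(k)$. Lemma 2 gives $\mathrm{Var}[\sum_ir_i]\le8D^2np$. The MSE is therefore $O(L\mathrm e^{\theta B}+n\mathrm e^{-\theta hB})$. The theorem follows by taking

$$B=\max\Big\{B_0,\Big\lceil\frac{\ln(n/L)}{\theta(h+1)}\Big\rceil\Big\}.\qquad ◀$$

## 5 Our Protocol Based on Geometric Noise

In this section, $0<\epsilon'<\epsilon$ are fixed and $n$ is sufficiently large. Geometric noise is infinitely divisible, a fact that is commonly used to divide it among users (see, e.g., [2]). We divide it among the undealt cards, and we omit large values so that every value is frequent enough to appear in a hand. Set

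$$a=\min\Big\{\frac15,\frac{\epsilon-\epsilon'}{10}\Big\},\quad q=\mathrm e^{-\epsilon'},\quad k=\lceil\ln^3n\rceil,\quad J=\lceil a^{-1}\ln(2k)\rceil.$$

Let $\mu(\pm j)=q^j/(jk)$ for $1\le j\le J$, and put the remaining mass on zero. Then $1/\mu_{\min}=(\ln n)^{O(1)}$.

▶ **Proposition 8.** *Let $Y$ be a sum of $k$ independent samples from $\mu$. Then $\mathbb E[Y^2]\le v(\epsilon')$, and both $d_{\epsilon'+6a}(Y,Y+1)$ and $d_{\epsilon'+6a}(Y+1,Y)$ are negligible.*

**Proof.** We have $\mathbb E[Y^2]=2\sum_{j\le J}jq^j\le v(\epsilon')$.

Let $X=\sum_{j\le J}jN_j$, where the $N_j$ are independent Poisson variables with means $q^j/j$. Then $\Pr[X=z]=\Pr[X=0]\,q^z\rho(z)$, where $\sum_z\rho(z)t^z=\exp(\sum_{j\le J}t^j/j)$. Differentiating gives $z\rho(z)=\sum_{j=1}^J\rho(z-j)$, with $\rho=0$ on negative integers. It follows that

$$s_z:=1-\frac{\rho(z+1)}{\rho(z)}=\frac{\rho(z-J)}{\sum_{j=0}^J\rho(z-j)}.$$

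In particular, $\rho\le1$, and $s_z=0$ for $z<J$. If $s\in[a,1)$ bounds $s_y$ for every $y<z$, then

$$s_z\le\frac1{\sum_{j=0}^J(1-s)^j}\le\frac s{1-\mathrm e^{-aJ}}\le\frac s{1-1/(2k)}.$$

By induction, $s_z\le a(1-1/(2k))^{-z}\le2a$ for $z\le k$. Thus $\Pr[X=z]\le\mathrm e^{\epsilon'+4a}\Pr[X=z+1]$ for these $z$. Since $\Pr[X>k]\le\sum_{z>k}q^z$ is negligible, so is $d_{\epsilon'+4a}(X+1,X)$.

Let $Y^*=X-X'$, where $X'$ is an independent copy of $X$. By post-processing, $d_{\epsilon'+4a}(Y^*+1,Y^*)$ is negligible. The symmetry of $Y^*$ gives the same in the other direction.

It remains to compare $Y$ with $Y^*$. Put $\lambda=2\sum_{j\le J}q^j/j=O(1)$. Both are sums of a random number of independent nonzero terms with the same distribution. The number of terms is $\mathrm{Bin}(k,\lambda/k)$ for $Y$, and Poisson with mean $\lambda$ for $Y^*$. The ratio of the probabilities of exactly $r$ terms is

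$$(k)_r\,k^{-r}(1-\lambda/k)^{k-r}\mathrm e^\lambda=1+o(1),$$

uniformly for $r\le\ln n$. In both cases the probability of at least $r$ terms is at most $\lambda^r/r!$, which is negligible for $r>\ln n$. So $d_a(Y,Y^*)$ and $d_a(Y^*,Y)$ are negligible, and we apply (1) twice. ◀

Set $h=\lceil(k/\mu_{\min})^4\rceil$ and $R=\{-hJ,\ldots,hJ+1\}$. For a set $H$ that contains $\#_j(H)$ cards of value $j$, define

$$\mathrm{dev}(H)=\max_j\big|\#_j(H)-|H|\mu(j)\big|,\qquad g(H)=(1-n^{-5})\exp\Big(-\frac ak\big(\mathrm{dev}(H)-h^{2/3}\big)_+\Big).$$

> **Setup:** Take $N=nh+k$ cards, of which $\lfloor N\mu(j)\rfloor$ or $\lceil N\mu(j)\rceil$ have value $j$. Each face also shows a distinct serial number. Apply a complete shuffle and deal $h$ cards to each party.
>
> **Input:** With probability $g(H_i)$, party $i$ announces $x_i+\mathrm{val}(H_i)$. Otherwise it announces a uniform element of $R$. It samples its announcement using the relative order of the serial numbers in its hand, rounding each probability by at most $1/h!$.
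>
> **Output:** Subtract the total value of the deck from $\sum_im_i$, and output the nearest point of $[0,n]$.

**Figure 2** The protocol $\Pi^{\mathrm{Geo}}$.

▶ **Theorem 9.** *Fix $0<\epsilon'<\epsilon$. For all sufficiently large $n$, the protocol $\Pi^{\mathrm{Geo}}$ is $(\epsilon,0)$-differentially private. It has hand size $(\ln n)^{O(1)}$, with an exponent depending on $\epsilon$ and $\epsilon'$, and $\mathsf{MSE}_f(\Pi^{\mathrm{Geo}})\le v(\epsilon')+o(1)$.*

**Proof.** To prove privacy, fix any pool $S$. Let $H$ be a uniform $h$-subset of $S$, and define

$$\nu_x(m)=\mathbb E\big[g(H)\,\mathbf 1[x+\mathrm{val}(H)=m]\big].$$

We claim that $\nu_x(m)\le\mathrm e^\epsilon\nu_{1-x}(m)+\zeta$ for a negligible $\zeta$ that does not depend on $S$, $x$ or $m$. Note that $|\mathrm{dev}(H)-\mathrm{dev}(S)|\le k$ for every choice of $H$.

If $\mathrm{dev}(S)>3h^{2/3}$, then always $g(H)\le\exp(-ah^{2/3}/k)$. This is negligible, so the claim holds.

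Otherwise, $S$ is $\tau$-balanced for $\tau=3h^{-1/3}/\mu_{\min}=o(1/k)$, and $k\le\tau|S|\mu_{\min}$. By Lemma 1, the distribution of $\mathrm{val}(S\setminus H)$ is pointwise within a factor $\mathrm e^{\pm a}$ of that of $Y$. Moreover, $g(H)$ is within a factor $\mathrm e^{\pm a}$ of $g(S)$. Hence $\nu_x(m)$ is within a factor $\mathrm e^{\pm2a}$ of $g(S)\Pr[x+\mathrm{val}(S)-Y=m]$. The claim follows from Proposition 8, since $\epsilon'+10a\le\epsilon$.

For $m\in R$, the probability $\Lambda_{i,x}^S(m)$ differs by at most $1/h!$ from $\nu_x(m)+b$, where

$$b=\frac{1-\mathbb E[g(H)]}{|R|}\ge n^{-6}.$$

For large $n$ we have $(\mathrm e^\epsilon-1)b\ge\zeta+(1+\mathrm e^\epsilon)/h!$. Thus $\Lambda_{i,x}^S\le\mathrm e^\epsilon\Lambda_{i,1-x}^S$ for every $S$, and Lemma 5 gives pure differential privacy.

We now bound the error. By Hoeffding's inequality [12], $\mathrm{dev}(H_i)>h^{2/3}$ has probability at most $2(2J+1)\exp(-2(h^{2/3}-1)^2/h)$, which is negligible. So, except with probability $O(n^{-4})$, every party announces $x_i+\mathrm{val}(H_i)$. The exceptional event contributes $O(n^{-2})$ to the MSE.

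Outside this event, the squared error is at most $\mathrm{val}(U)^2$. The whole deck is also $\tau$-balanced, so Lemma 1 gives $\mathbb E[\mathrm{val}(U)^2]\le(1+o(1))\mathbb E[Y^2]$. Proposition 8 completes the proof. ◀

## 6 Lower Bounds

Throughout this section, $\Pi$ is an arbitrary $(\epsilon,\delta)$-differentially private $h$-card deal protocol with $k$ undealt cards, and $V=\mathsf{MSE}_f(\Pi)$.

### 6.1 Reduction to a Single Party

▶ **Lemma 10.** *There are a party $i$, a function $G(S,m)$, and a function $W(U)$ that depends only on the faces in $U$, such that $\mathrm{Var}[W(U)]\le V$ and*

$$\eta_0+\eta_1\le\frac{4V}n,\qquad\text{where }\ \eta_x=\mathbb E\big[(G(S_i,m_i)-x-W(U))^2\mid x_i=x\big].$$

**Proof.** Let the inputs be independent uniform bits. Put $Z=\Pi(\boldsymbol x)-f(\boldsymbol x)$ and $W(U)=\mathbb E[Z\mid U]$. Then $W$ depends only on faces, and $\mathrm{Var}[W]\le\mathbb E[Z^2]\le V$.

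Define $G_i(S,m)$ as the expectation of the output minus $\sum_{j\ne i}x_j$ in the following experiment. Party $i$ announces $m$. The other parties receive uniform inputs and a uniform deal of $[N]\setminus S$, and follow the protocol. With $\xi_i=(x_i,H_i,m_i)$, we have

$$\mathbb E[Z\mid U,\xi_i]=G_i(S_i,m_i)-x_i,$$

because the other announcements do not depend on $m_i$. We apply the second inequality of Lemma 2 conditionally on $U$ and then average over $U$. This gives

$$\sum_i\mathbb E\big[(G_i(S_i,m_i)-x_i-W(U))^2\big]\le2V.$$

Some term is at most $2V/n$, and for that party the term equals $(\eta_0+\eta_1)/2$. ◀

We fix this party and omit its index. Let $P_x$ be the distribution of its triple $(S,H,m)$ on input $x$, with $U=S\setminus H$. Put $\eta=\eta_0+\eta_1$ and

$$\mathcal E_x(S,H,m)=G(S,m)-x-W(S\setminus H).$$

### 6.2 Few Undealt Cards

▶ **Proposition 11.** *Suppose that the deck has $r$ distinct faces, and let $Q=\binom{h+r-1}h$. Then*

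$$\frac{16\mathrm e^\epsilon V}n+\delta\ \ge\ \max\bigg\{\binom{h+k}h^{-1},\ \frac{\mathrm e^{-\epsilon Q}}Q\bigg\}.$$

*In particular, $V=\Omega(n)$ if $h$, $r$ and $\epsilon$ are fixed and $\delta\le1/n$.*

**Proof.** For a fixed pool $S$, the quantity $W(S\setminus H)$ takes at most $Q$ values. List them as $t_1(S)>\cdots>t_Q(S)$, appending smaller numbers if necessary. Let $F_j=\Pr[W(U)\ge t_j(S)]$ and $F_0=0$. Consider the event

$$E_j=\{G(S,m)>t_j(S)+1/2\}.$$

On input $1$, this event occurs if $W(U)\ge t_j(S)$ and $|\mathcal E_1|<1/2$. On input $0$, it occurs only if $W(U)>t_j(S)$ or $|\mathcal E_0|\ge1/2$. Hence $P_1(E_j)\ge F_j-4\eta_1$ and $P_0(E_j)\le F_{j-1}+4\eta_0$.

The event depends only on $(S,m)$, so Lemma 5 gives $P_1(E_j)\le\mathrm e^\epsilon P_0(E_j)+\delta$. Therefore

$$F_j\le\mathrm e^\epsilon F_{j-1}+\beta,\qquad\text{where }\beta=16\mathrm e^\epsilon V/n+\delta.$$

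For $j=1$ we get $\beta\ge F_1\ge\binom{h+k}h^{-1}$. Iterating gives $1=F_Q\le Q\mathrm e^{\epsilon Q}\beta$. ◀

### 6.3 Many Undealt Cards

We consider nonnegative measures $\sigma$ on triples $(H_0,H_1,m)$, in which $H_x$ is a hand that explains the message $m$ on input $x$. We write $|\sigma|$ for the total mass.

Under $P_x$, given $(H,m)$, the set $U$ is a uniform $k$-subset of $[N]\setminus H$. It contains a given $j$-subset of $[N]\setminus H$ with probability $\pi_j=(k)_j/(N-h)_j$. We call $\sigma$ *$\lambda$-spread* if, for all $x$, $H$, $m$ and all $C\subseteq[N]\setminus H$,

$$\sigma(H_x=H,\ C\subseteq H_{1-x},\ m)\le\lambda P_x(H,m,\,C\subseteq U)=\lambda P_x(H,m)\,\pi_{|C|}.\tag{3}$$

On the support of such a measure, $|H_0\cup H_1|\le h+k$. There we define

$$\Delta(H_0,H_1)=\mathbb E_S\big[W(S\setminus H_0)-W(S\setminus H_1)\big],$$

where $S$ is uniform among the $(h+k)$-subsets of $[N]$ that contain $H_0\cup H_1$.

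▶ **Lemma 12.** *If $\sigma$ is $\lambda$-spread, then $\int|\Delta-1|\,d\sigma\le\sqrt{2^{h+1}\lambda|\sigma|\eta}$.*

**Proof.** Extend $\sigma$ to a measure $\sigma'$ by sampling $S$ as in the definition of $\Delta$. We have

$$\mathcal E_0(S,H_0,m)-\mathcal E_1(S,H_1,m)=1-W(S\setminus H_0)+W(S\setminus H_1).$$

Thus $\int|\Delta-1|\,d\sigma\le\sum_x\int|\mathcal E_x(S,H_x,m)|\,d\sigma'$.

The marginal of $(S,H_x,m)$ under $\sigma'$ has the following density with respect to $P_x$:

$$\phi_x(S,H,m)=\sum_{H'}\frac{\sigma(H_x=H,\,H_{1-x}=H',\,m)}{P_x(H,m)}\cdot\frac{\mathbf 1[H'\setminus H\subseteq U]}{\pi_{|H'\setminus H|}},$$

where terms of zero mass are omitted. We bound its second moment. The ratios $\pi_{j+1}/\pi_j$ are nonincreasing. So any sets $B,B'\subseteq[N]\setminus H$ of size at most $k$ satisfy

$$\frac{\pi_{|B\cup B'|}}{\pi_{|B|}\pi_{|B'|}}\le\frac1{\pi_{|B\cap B'|}}\le\sum_{C\subseteq B}\frac{\mathbf 1[C\subseteq B']}{\pi_{|C|}}.$$

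Expanding the square and using (3), we obtain

$$\mathbb E_{P_x}[\phi_x^2]\le\sum_{H,H',m}\sigma(H_x=H,H_{1-x}=H',m)\sum_{C\subseteq H'\setminus H}\frac{\sigma(H_x=H,\,C\subseteq H_{1-x},\,m)}{P_x(H,m)\pi_{|C|}}\le2^h\lambda|\sigma|.$$

By the Cauchy–Schwarz inequality, $\int|\mathcal E_x|\,d\sigma'\le\sqrt{2^h\lambda|\sigma|\eta_x}$. Finally, $\sqrt{\eta_0}+\sqrt{\eta_1}\le\sqrt{2\eta}$. ◀

Privacy supplies spread measures of large mass. For $\mathcal D\subseteq[N]$ with $|\mathcal D|\ge h+k$, define

$$\sigma_{\mathcal D}(H_0,H_1,m)=\mathbb E_{S\subseteq\mathcal D}\Big[\min\{\Lambda_0^S(m),\Lambda_1^S(m)\}\,P_0(H_0\mid S,m)\,P_1(H_1\mid S,m)\Big],$$

where $S$ is a uniform $(h+k)$-subset of $\mathcal D$. Both hands lie in $S$, and the minimum is at most $\Lambda_x^S(m)$. For $C$ disjoint from $H$, it follows that

$$\sigma_{\mathcal D}(H_x=H,\ C\subseteq H_{1-x},\ m)\le P_x(H,m,\,C\subseteq U\mid S\subseteq\mathcal D).\tag{4}$$

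In particular, $\sigma_{[N]}$ is $1$-spread. By (2) and Lemma 5, its mass is at least $\mathrm e^{-\epsilon}(1-\delta)$.

▶ **Proposition 13.** *If $k\ge h^2$, $n\ge16h$ and $\delta\le1/2$, then*

$$V\ge\frac{\mathrm e^{-\epsilon}}{288}\min\Big\{\frac k{h^2},\frac n{h2^h}\Big\}.$$

**Proof.** Let $\sigma=\sigma_{[N]}$ and $\alpha=|\sigma|\in[\mathrm e^{-\epsilon}/2,1]$. Put $\gamma=\max\{h^2/k,\,h2^h/n\}$. For disjoint sets $A,B$ and a uniform $k$-subset $U$ of $[N]$, write

$$p(A,B)=\Pr[A\cap U=\emptyset,\ B\subseteq U]=\frac{(nh)_{|A|}(k)_{|B|}}{(N)_{|A|+|B|}}.$$

Under the extension $\sigma'$ from the previous proof, the marginal of $S\setminus H_x$ has density

$$\psi_x(U)=\sum_{A,B}\sigma(H_x=A,\ H_{1-x}\setminus H_x=B)\,\frac{\mathbf 1[A\cap U=\emptyset,\ B\subseteq U]}{p(A,B)}$$

with respect to the uniform distribution. Both densities have mean $\alpha$. Hence

$$\Big|\int\Delta\,d\sigma\Big|=\big|\mathbb E[(\psi_0-\psi_1)W]\big|\le\sqrt V\Big(\sqrt{\mathrm{Var}[\psi_0]}+\sqrt{\mathrm{Var}[\psi_1]}\Big).\tag{5}$$

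We next bound these variances. For two pairs $(A,B)$ and $(A',B')$ in the sum, the probability that both indicators equal one is either zero or $p(A\cup A',B\cup B')$. In the latter case,

$$p(A\cup A',B\cup B')\,p(A\cap A',B\cap B')\le\kappa\,p(A,B)\,p(A',B'),\qquad\kappa=\Big(\frac N{N-4h}\Big)^{2h}.$$

For the numerators of $p$, this follows from the log-concavity of falling factorials. For the denominators, let $s=|A|+|B|$, $s'=|A'|+|B'|$ and $t=|A\cap A'|+|B\cap B'|$. Since $s,s'\le2h$,

$$\frac{(N)_s(N)_{s'}}{(N)_{s+s'-t}(N)_t}=\frac{(N-t)_{s'-t}}{(N-s)_{s'-t}}\le\kappa.$$

As $N\ge nh$ and $n\ge16h$, we have $\kappa\le\exp(32h/(3n))\le\min\{2,\,1+22h/n\}$. Expanding the square now gives

$$\mathbb E[\psi_x^2]\le\kappa\alpha\max_{A,B}\sum_{C\subseteq A,\ C'\subseteq B}\frac{\sigma(C\subseteq H_x,\ C'\subseteq H_{1-x}\setminus H_x)}{p(C,C')}.$$

We divide the terms into three groups.

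- The term with $C=C'=\emptyset$ equals $\alpha$.
- Suppose that $C=\emptyset$ and $|C'|=j\ge1$. The marginal of $H_{1-x}$ under $\sigma$ is at most the uniform distribution, so the numerator is at most $(h)_j/(N)_j$. The term is at most $(h)_j/(k)_j\le(h/k)^j$. These terms sum to at most $(1+h/k)^h-1\le2\gamma$.
- Suppose that $|C|=j\ge1$. By (3), the numerator is at most $P_x(C\subseteq H,\,C'\subseteq U)=p(C,C')(h)_j/(nh)_j$. The term is at most $n^{-j}$. These terms sum to at most $2^h((1+1/n)^h-1)\le2\gamma$.

Consequently, $\mathrm{Var}[\psi_x]\le(\kappa-1)\alpha^2+4\kappa\alpha\gamma\le19\alpha\gamma$. We combine this with (5), Lemma 12 and $\eta\le4V/n$ to get

$$\alpha\le\int|\Delta-1|\,d\sigma+\Big|\int\Delta\,d\sigma\Big|\le(\sqrt8+2\sqrt{19})\sqrt{\alpha\gamma V}\le12\sqrt{\alpha\gamma V}.$$

Thus $V\ge\alpha/(144\gamma)$. ◀

### 6.4 The Bound for Every Hand Size

▶ **Theorem 14.** *Let $n\ge2$, $h\ge1$, $\epsilon\ge0$ and $0\le\delta\le1/n$. Every $(\epsilon,\delta)$-differentially private $h$-card deal protocol $\Pi$ satisfies*

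$$\mathsf{MSE}_f(\Pi)\ge\frac{n^{1/(h+1)}}{1200\,\mathrm e^\epsilon h}.$$

*In particular, for fixed $\epsilon$, bounded MSE requires $h=\Omega(\ln n/\ln\ln n)$.*

**Proof.** Put $u=n^{1/(h+1)}$. By (2), the output distributions on two neighboring inputs have common mass at least $\mathrm e^{-\epsilon}/2$. At any output, the two squared errors add up to at least $1/2$. Hence $V\ge\mathrm e^{-\epsilon}/8$, which proves the bound when $u\le16h$. We may therefore assume $n\ge u>16h$.

If $\mathrm e(1+k/h)\le u$, then $\binom{h+k}h\le u^h=n/u$. Proposition 11 gives $V\ge\mathrm e^{-\epsilon}(u-1)/16$, which suffices.

Otherwise, $k/h>u/\mathrm e-1\ge u/4>h$, so Proposition 13 applies. We have $k/h^2\ge u/(4h)$ and $n/(h2^h)\ge u/h$. Hence $V\ge\mathrm e^{-\epsilon}u/(1152h)$.

Finally, $V=O(1)$ implies $\ln n\le(h+1)(\ln h+O(1))$, which gives the last claim. ◀

### 6.5 A Tight Bound for One Card

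For $h=1$, we recover the dependence on $\delta$ by applying privacy to pools that avoid a chosen set of cards.

▶ **Theorem 15.** *Fix $\epsilon>0$. Let $n$ be sufficiently large, let $0\le\delta\le1/n$, and put $L=\min\{n,\ln\delta^{-1}\}$, with $L=n$ if $\delta=0$. The optimal MSE of $(\epsilon,\delta)$-differentially private one-card deal protocols is $\Theta(\sqrt{nL})$, with constants depending only on $\epsilon$.*

**Proof.** For $\delta\ge\mathrm e^{-n}$, the upper bound is Theorem 7. For smaller $\delta$, we use [8, Theorem 6], which gives an $(\epsilon,0)$-differentially private one-card deal protocol with MSE $O(n)$.

For the lower bound, Proposition 11 covers $k=0$, and Proposition 13 covers $k\ge\sqrt{nL}$. So assume $1\le k<\sqrt{nL}$. Then $n<N\le2n$. We identify a hand with its card and define

$$w(c)=\frac{N-1}n\,\mathbb E[W(U)\mid c\in U].$$

Let $c_0\ne c_1$. Given that one of these cards lies in $U$, the other lies outside $U$ with probability $n/(N-1)$. In the difference $w(c_1)-w(c_0)$, the contributions of sets that contain both cards cancel. Therefore

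$$\Delta(c_0,c_1)=w(c_1)-w(c_0),\tag{6}$$

and this also holds when $c_0=c_1$.

Let $t=\lfloor\sqrt{nL}/16\rfloor$, and let $A$ consist of $t$ cards with the largest values of $w$. Divide $\mathbb R/2\mathbb Z$ into four arcs of length $1/2$. Some set $X\subseteq A$ of at least $t/4$ cards has all of its $w$-values in one arc. Put $\mathcal D=([N]\setminus A)\cup X$, and let $\sigma$ be the restriction of $\sigma_{\mathcal D}$ to triples with $c_0\in X$. We establish three properties of $\sigma$.

First, $|\Delta-1|\ge1/2$ on its support. Indeed, if $c_1\notin A$, then $\Delta\le0$ by (6). If $c_1\in X$, then $\Delta$ is within $1/2$ of an even integer.

Second, $\sigma$ is $2$-spread. In (4), only sets $C$ of size at most one matter. Conditioning on $S\subseteq\mathcal D$ increases the corresponding probabilities by a factor of at most

$$\frac{N(N-1)}{|\mathcal D|(|\mathcal D|-1)}\le\Big(\frac{16}{15}\Big)^2\le2.$$

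Third, $\sigma$ has large mass. A uniform pool lies in $\mathcal D$ with probability at least

$$(1-t/n)^{k+1}\ge\exp(-2t(k+1)/n)\ge\mathrm e^{-L/4}.$$

Since $\delta\le\mathrm e^{-L}$ and $L\ge\ln n$, Lemma 5 gives

$$\mathbb E_{S\subseteq\mathcal D}\big[d_\epsilon(\Lambda_0^S,\Lambda_1^S)\big]\le\delta\mathrm e^{L/4}\le n^{-3/4}.$$

We apply (2) to $\Lambda_0^S$ and $\Lambda_1^S$, multiply by $P_0(H\subseteq X\mid S,m)$, sum over $m$, and average over $S\subseteq\mathcal D$. For large $n$, this yields

$$|\sigma|\ge\mathrm e^{-\epsilon}\Big(\frac{|X|}{|\mathcal D|}-n^{-3/4}\Big)\ge\mathrm e^{-\epsilon}\Big(\frac t{8n}-n^{-3/4}\Big)\ge\frac{\mathrm e^{-\epsilon}t}{16n}.$$

By the first two properties and Lemma 12, $|\sigma|/2\le\sqrt{8|\sigma|\eta}$. Thus $\eta\ge|\sigma|/32$, and

$$V\ge\frac{n\eta}4\ge\frac{\mathrm e^{-\epsilon}t}{2048}=\Omega(\sqrt{nL}).\qquad ◀$$
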